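# Sharp Thresholds for Latent-Dimension Selection in Bayesian and Variational Boolean Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boolean matrix factorizations of unknown dimension are often fitted by giving the latent attributes independent priors and shrinking the columns of the loading matrix. We determine when this strategy recovers the dimension in the Deterministic Input, Noisy output And gate (DINA) model. Let $\mu(S)$ be the probability that a subject lacks every attribute in a set $S$. For tall data matrices with enough single-attribute items, the posterior under a fair-coin attribute prior recovers the loading matrix if $\max_S\mu(S)\log_2(1+2^{|S|})<1$. It overestimates the dimension if this maximum exceeds one. The threshold does not depend on the noise level or the shrinkage hyperparameters, and it holds with a growing dimension and unknown item-specific noise. Mean-field variational inference overestimates the dimension if $\max_S|S|\mu(S)>1$. This second threshold is sharp at low noise, so the approximation can be consistent when the exact posterior is not. With known noise, the spurious posterior columns are exact unions of true columns, and a tuning-free pruning rule removes them. We also find the critical strength of a column penalty that restores consistency. Finally, learning the attribute frequencies does not solve the problem: beta-Bernoulli and Indian buffet posteriors can report $2^K-1$ or more attributes when there are $K$, under arbitrarily weak dependence.

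**Keywords:** Boolean matrix factorization; DINA model; Latent-dimension selection; Posterior inconsistency; Variational inference; Cumulative shrinkage process.

## 1 Introduction

Boolean matrix factorization (BMF) explains a binary data matrix by a small number of binary attributes that combine through a logical gate (Rukat et al., 2017). Its conjunctive probabilistic form is the DINA model of cognitive diagnosis (Junker and Sijtsma, 2001), in which a loading matrix $\mathbf Q$ lists the skills that each test item requires. Each fitted column is interpreted as a skill or a biological program. The number $K$ of columns is therefore one of the scientific conclusions of an analysis.

Identifiability of these models is well studied (Gu and Xu, 2021; Lin and Xu, 2026), as is estimation with known $K$ (Gu and Xu, 2023). When $K$ is unknown, one can model all $2^K$ attribute patterns (Chen et al., 2021), but this does not scale. Kunes, Yin and Gu, henceforth KYG, obtain a scalable variational method by treating the attributes as independent fair coins and placing a cumulative shrinkage process (CSP; Legramanti et al., 2020) prior on $\mathbf Q$. Their dimension guarantee is conditional on a fixed point whose active and redundant columns are already separated. In their simulations with $K=35$, the rate of correct selection falls from 100% in the independent design to 0% in the correlated design. They attribute this to weakened evidence, and suggest more subjects or a stronger spike. It has remained open whether the objective itself favors the true dimension.

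General model-selection theory does not settle this question. The evidence lower bound (ELBO) selects consistently among regular parametric models (Zhang and Yang, 2024) and finite mixtures (Wang and Yang, 2024) when a candidate is correct. In the other direction, Pitman–Yor mixtures are inconsistent for the number of components (Miller and Harrison, 2014), as are finite mixtures with a misspecified kernel (Cai et al., 2021). In our problem the response model is correct and the attributes are measured almost without error. Only the prior on the attributes is wrong. Dependence among features has motivated richer priors (Doshi-Velez and Ghahramani, 2009), and a misspecified posterior is known to approach a Kullback–Leibler projection (Berk, 1966). To our knowledge, no earlier result says when that projection has the true dimension in BMF.

The mechanism is a coding effect. A fair-coin prior spends $K$ bits on each subject. Suppose we add a column that is the union of the true columns in a set $S$. This costs one more bit per subject. For subjects who lack all of $S$, however, the new column explains the wrong answers and makes $|S|$ other bits irrelevant. We prove that the best trade of this kind decides consistency among all loading matrices.

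**Our Contributions.** *Theoretically*, we give an explicit threshold for posterior consistency and identify the spurious columns above it (Theorem 1). We give a different threshold for the mean-field ELBO, which is sharp at low noise (Theorem 2). The main bounds are nonasymptotic and allow as many candidate columns as items. We then show that priors that learn the attribute frequencies fail under any positive correlation and can inflate the dimension exponentially (Theorem 3). *Methodologically*, these results yield two corrections, a pruning rule and a column penalty.

We describe the model in § 2 and the estimators in § 3. § 4 states the results, § 5 works out examples, and § 6 discusses limitations. The proofs are in the Supplementary Material that follows the references.

## 2 Model Setup

Write $[M]=\{1,\dots,M\}$. Logarithms, entropies and Kullback–Leibler (KL) divergences are in base two, except where $\ln$ is written. We identify a binary column with the set of its nonzero positions.

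The data are $\mathbf Y\in\{0,1\}^{N\times P}$, with rows $Y_i$ for $N$ subjects and columns for $P$ items. The true loading matrix $\mathbf Q^*$ has columns $D_1^*,\dots,D_K^*\subseteq[P]$. For $S\subseteq[K]$, put $D^*(S)=\bigcup_{k\in S}D_k^*$. Let $B_i\subseteq[K]$ be the set of attributes that subject $i$ lacks. The $B_i$ are independent copies of a random set $B$, and
$$\mu(S)=\mathbb P(S\subseteq B).$$

The ideal response of subject $i$ is zero exactly on $D^*(B_i)$. Let $\theta=(s_j,g_j)_{j\in[P]}$ collect the slipping and guessing rates. For $Z\subseteq[P]$, let $f_\theta(\cdot\mid Z)$ be the product law under which item $j$ is answered correctly with probability $g_j$ if $j\in Z$ and $1-s_j$ otherwise. The DINA model is
$$Y_i\mid B_i\sim f_{B_i},\qquad f_B:=f_{\theta^*}(\cdot\mid D^*(B)).$$
Complementing responses and attributes gives the disjunctive DINO model, so the results apply to it as well.

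The fitted model has a matrix $\mathbf Q$ with $L=K_{\max}$ columns $D_1,\dots,D_L$, of which $n(\mathbf Q)$ are nonzero. Each subject lacks a uniformly random set $b_i\subseteq[L]$. With $D(b)=\bigcup_{l\in b}D_l$, the fitted law of a row is
$$p_{\mathbf Q,\theta}(y)=2^{-L}\sum_{b\subseteq[L]}f_\theta(y\mid D(b)).$$
Let $\mathcal T$ be the set of matrices obtained from $\mathbf Q^*$ by adding zero columns and permuting columns.

The matrix $\mathbf Q$ has a prior $\Pi$. In the CSP prior of KYG, labels $z_l$ are drawn independently with $\mathbb P(z_l=t\mid v)=v_t\prod_{u<t}(1-v_u)$, where $v_t\sim\mathrm{Beta}(1,\kappa)$ and $v_L=1$. Column $l$ has Bernoulli$(\delta)$ entries if $z_l\le l$ and Bernoulli$(1/2)$ entries otherwise, where $0<\delta\le1/2$.

## 3 Penalized Inference and Column Pruning

We study the usual procedures together with a penalty of $\lambda\ge0$ bits per subject for each nonzero column. Setting $\lambda=0$ gives the ordinary posterior and the objective of KYG.

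**Posterior.** Let $\Theta$ be the set of candidate noise rates, with the uniform probability measure. The posterior is
$$\Pi_\lambda(\mathbf Q\mid\mathbf Y)\propto\Pi(\mathbf Q)\,2^{-\lambda Nn(\mathbf Q)}\int_\Theta\prod_{i=1}^Np_{\mathbf Q,\theta}(Y_i)\,d\theta.$$

**Mean-Field Objective.** Under a variational law $V$, all entries of $\mathbf Q$ and all indicators $1\{l\in b_i\}$ are independent. Write $\gamma_{jl}=V(Q_{jl}=1)$. The objective, maximized over $V$ and $\theta\in\Theta$, is
$$\mathrm{ELBO}_\lambda=\sum_{i=1}^N\Big\{\mathbb E_V\log f_\theta(Y_i\mid D(b_i))-\mathrm{KL}(V_{b_i}\|\mathrm{Unif})\Big\}-R(V_{\mathbf Q})-\lambda N\,\mathbb E_Vn(\mathbf Q).$$
Here $R(V_{\mathbf Q})$ is the KL divergence to the prior. For the CSP, it is the joint divergence, minimized over the variational factors of $(z,v)$. In either case $R(V_{\mathbf Q})\ge\mathrm{KL}(V_{\mathbf Q}\|\Pi)$. The penalty is easy to evaluate when fits are compared, because $\mathbb E_Vn(\mathbf Q)=\sum_l\{1-\prod_j(1-\gamma_{jl})\}$. Following Corollary 1 of KYG, we estimate the dimension by
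$$\widehat K_\tau=\#\Big\{l:\sum_j\gamma_{jl}\ge\tau\Big\}.$$

**Pruning.** Given $\mathbf Q$, delete its zero columns and keep one copy of each repeated column. Then delete every column that strictly contains another.

## 4 Theoretical Guarantees

We use four assumptions.

**Assumption 1.** *For some $\eta>0$ and all $k$, $\ \eta\le\mathbb P(k\in B\mid B\setminus\{k\})\le1-\eta$.*

**Assumption 2.** *Each item requires at most $d$ attributes. Each attribute has at least $m$ pure items, which require that attribute alone.*

**Assumption 3.** *For some $\epsilon>0$, one of the following holds. Known rates: $\Theta=\{\theta^*\}$, all rates are positive, and $s_j^*+g_j^*\le1-2\epsilon$. Unknown rates: $\theta^*\in\Theta=[\epsilon,1/3-\epsilon]^{2P}$, with $\epsilon<1/6$.*

**Assumption 4.** *There are numbers $a$ and $\bar\Pi\ge\max_{\mathbf Q}\Pi(\mathbf Q)$ such that the following holds for $1\le n<L$. If all ones of $\mathbf Q$ lie in its first $n$ columns, then the point mass at $\mathbf Q$ has $R\le-\log\bar\Pi+aPn$.*

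For fixed $K$, Assumption 1 admits every attribute law with full support. For $L\le P$, the CSP satisfies Assumption 4 with $a$ depending only on $\kappa$, uniformly in $\delta$ (Supplement S.1). Independent Bernoulli entries with mean at most $1/2$ also satisfy it.

Define the *overfitting indices*
$$\Gamma_{\rm post}=\max_{S\ne\emptyset}\mu(S)\log(1+2^{|S|}),\qquad\Gamma_{\rm MF}=\max_{S\ne\emptyset}|S|\,\mu(S).$$
Since $\mu(S)\le(1-\eta)^{|S|}$, they satisfy $\Gamma_{\rm MF}<\Gamma_{\rm post}\le\max_t(t+1)(1-\eta)^t\le1/\eta$.

Fix $\lambda\ge0$ and a margin $\beta\in(0,1]$. Below, $C$ and $c$ are positive constants that depend only on $(\eta,d,\epsilon,a,\lambda,\beta)$. The dimensions are required to satisfy
$$m\ge CK(K+\log P),\qquad CK\le L\le P,\qquad N\ge CP(K+\log P).\tag{1}$$
This covers a fixed long test with $N\to\infty$. It also allows $K$ to grow polynomially in $N$.

**Theorem 1** (Sharp threshold for the posterior). *Suppose Assumptions 1–4 and (1) hold. With probability at least $1-2^{-cN/K^2}$, the posterior gives mass at least $1-2^{-cN}$ to matrices $\mathbf Q$ with the following properties.*

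*(A) If $\Gamma_{\rm post}\le1+\lambda-\beta$, then $\mathbf Q\in\mathcal T$.*

*(B) If $\Gamma_{\rm post}\ge1+\lambda+\beta$, then $K<n(\mathbf Q)\le CK$.*

*(C) If the rates are known, then for any value of $\Gamma_{\rm post}$, every true column appears in $\mathbf Q$ and every nonzero column equals $D^*(S)$ for some $S$. Pruning $\mathbf Q$ returns $\mathbf Q^*$ up to column order.*

The failure in (B) becomes more certain as $N$ grows, and no choice of $\delta$ prevents it. By (C), a spurious column always contains a true column, so discarding small columns does not help either.

For the variational method, call $(V,\theta)$ a *near-maximizer* if its $\mathrm{ELBO}_\lambda$ is within $cN$ of the supremum.

**Theorem 2** (Thresholds for mean-field inference). *Suppose Assumptions 1–4 and (1) hold. With probability at least $1-2^{-cN/K^2}$, every near-maximizer has the following properties.*

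*(A) If $\Gamma_{\rm post}\le1+\lambda-\beta$, then $\sum_{j,l}|\gamma_{jl}-Q_{jl}|<0.03$ for some $\mathbf Q\in\mathcal T$. In particular, $\widehat K_\tau=K$ for $1\le\tau\le m-1$.*

*(B) If $\Gamma_{\rm MF}\ge1+\lambda+\beta$, then $\widehat K_\tau>K$ for $1\le\tau\le cm/K$.*

*(C) If $\Gamma_{\rm MF}\le1+\lambda-\beta$ and the rates are known and at most $s_0$, then the conclusion of (A) holds. In this part, $s_0>0$, $C$ and $c$ depend only on $(K,\eta,d,a,\lambda,\beta)$.*

The low-noise condition in (C) cannot be dropped (Example 4). Parts (A) of the two theorems, with $\beta=1$, give a correction that does not depend on the form of the attribute law.

**Corollary 1** (Consistent selection under dependence). *Under Assumptions 1–4 and (1), any fixed $\lambda\ge1/\eta$ gives the conclusions of Theorems 1(A) and 2(A).*

When $\Gamma_{\rm post}>1$, the cost of a column must thus be exponential in the number of subjects, and the critical exponent for the posterior is $\Gamma_{\rm post}-1$.

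One might instead replace the fair coins by learned frequencies. We consider two standard choices.

- In the *beta-Bernoulli* model, each subject lacks attribute $l$ independently with probability $q_l$. The $q_l$ have independent Beta priors, and $\Pi$ has full support.
- In the *Indian buffet* model (Griffiths and Ghahramani, 2011), the sets $b_i$ follow an Indian buffet process with fixed mass. Each feature receives an independent column whose law has full support on the nonempty subsets of $[P]$.

**Theorem 3** (Learned frequencies). *Fix $K\ge2$, $P$ and either prior, with no penalty. Suppose Assumptions 1–3 hold with known rates. As $N\to\infty$, the following hold almost surely.*

*(A) Suppose $\mu(S)>\prod_{k\in S}\mu(\{k\})$ for some $S$, as happens when any two attributes are positively correlated. If $m\ge m_0(\mu,\epsilon)$, then the posterior probability of $n(\mathbf Q)\le K$ tends to zero exponentially.*

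*(B) There is an open set of attribute laws, whose closure contains every product law, on which the posterior probability of $n(\mathbf Q)<2^K-1$ tends to zero exponentially. Here $m\ge1$ suffices.*

*For the beta-Bernoulli model, we require $L\ge K+1$ in (A) and $L\ge2^K-1$ in (B).*

## 5 Examples

Throughout this section $\lambda=0$, $K$ is fixed, and (1) holds with the constants for the law in question.

**Example 1** (The critical correlation is one half). Let $B=\{k:\sqrt\rho\,Z+\sqrt{1-\rho}\,Z_k\le0\}$, where $Z,Z_1,\dots,Z_K$ are independent standard normals and $0\le\rho<1$.

At $\rho=1/2$, the event $S\subseteq B$ says that $-Z$ is the largest of $|S|+1$ exchangeable variables, so $\mu(S)=1/(|S|+1)$. Gaussian orthant probabilities increase with the correlations (Slepian, 1962). Hence $\Gamma_{\rm post}<1$ when $\rho\le1/2$, and both methods are consistent for every $K$.

Now let $\rho>1/2$ and $|S|=t$. The event $S\subseteq B$ occurs if $\max_{k\in S}Z_k\le\sqrt{2\ln t}$ and $Z\le-\sqrt{2(1-\rho)\rho^{-1}\ln t}$. Thus $\mu(S)\ge t^{-(1-\rho)/\rho+o(1)}$ and $t\mu(S)\to\infty$. Both methods overestimate the dimension for all sufficiently large $K$.

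**Example 2** (The designs of KYG). Their independent design uses fair coins, for which $\Gamma_{\rm post}=(\log3)/2<1$. Their correlated design also changes the marginals, to $\mu(\{k\})=k/(K+1)$. Taking $S=\{K-1,K\}$ gives
$$\Gamma_{\rm MF}\ge\frac{2K(K-1)}{(K+1)^2}>1\qquad(K\ge5)$$
at every nonnegative correlation. Unequal difficulty alone therefore puts this design above the threshold. Their experiments use short tests and a local optimizer, so the theorems do not predict the reported frequencies.

**Example 3** (Mean-field inference succeeds where the posterior fails). Let each attribute be lacking independently with probability $2/3$. Then $\Gamma_{\rm MF}\le8/9$, whereas $\Gamma_{\rm post}\ge(2/3)\log3>1.05$. At known low noise, the posterior overestimates $K$ and its mean-field approximation recovers $\mathbf Q^*$.

**Example 4** (Fitting the noise). Let all rates equal $s$, and let $j$ be a pure item of attribute $k$. Add the column $D_k^*\setminus\{j\}$. A subject who has attribute $k$ pays one more bit. A subject who lacks $k$ and answers $j$ wrongly pays nothing more. For a subject who lacks $k$ but guesses $j$, switch the new column on and optimize the factor for column $k$. This gains $\log\{(1+(1-s)/s)/2\}=\log(1/(2s))$ bits.

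The mean gain is $\mu(\{k\})\{1+s\log(1/(2s))\}-1$. When it is positive, the proof of Theorem 2(B) applies with this comparison. Take $s=0.2$ and independent attributes, with $\mu(\{k\})=0.9$ and the others fair. The dimension is then overestimated although $\Gamma_{\rm MF}=0.9$.

## 6 Discussion

An independent attribute prior represents dependence by adding attributes. For the fair-coin prior, we have found when this happens, what the added attributes are, and how to remove them. With known rates, a spurious posterior column also has an interpretation: it marks a group of true attributes that are lacking together more often than the prior expects.

Several questions remain. The variational results concern near-maximizers of the ELBO, and we do not show that coordinate ascent reaches one. Condition (1) requires many pure items and more subjects than items. Its constants are large, and its dependence on $K$ is probably not optimal. We do not treat equality at the thresholds. At a fixed noise level, the exact variational boundary in the range $\Gamma_{\rm MF}<1+\lambda<\Gamma_{\rm post}$ is open, and Examples 3 and 4 show that both outcomes occur there.

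## References

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37:1034–1054.

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics*, 37:51–58.

Buhrman, H. and de Wolf, R. (2002). Complexity measures and decision tree complexity: A survey. *Theoretical Computer Science*, 288:21–43.

Cai, D., Campbell, T., and Broderick, T. (2021). Finite mixture models do not reliably learn the number of components. In *ICML*.

Chen, Y., Liu, Y., Culpepper, S. A., and Chen, Y. (2021). Inferring the number of attributes for the exploratory DINA model. *Psychometrika*, 86:30–64.

Doshi-Velez, F. and Ghahramani, Z. (2009). Correlated non-parametric latent feature models. In *UAI*.

Griffiths, T. L. and Ghahramani, Z. (2011). The Indian buffet process: An introduction and review. *Journal of Machine Learning Research*, 12:1185–1224.

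Gu, Y. and Xu, G. (2021). Sufficient and necessary conditions for the identifiability of the Q-matrix. *Statistica Sinica*, 31:449–472.

Gu, Y. and Xu, G. (2023). A joint MLE approach to large-scale structured latent attribute analysis. *Journal of the American Statistical Association*, 118:746–760.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20.

Junker, B. W. and Sijtsma, K. (2001). Cognitive assessment models with few assumptions, and connections with nonparametric item response theory. *Applied Psychological Measurement*, 25:258–272.

Kunes, R. Z., Yin, M., and Gu, Y. Scalable variational inference for probabilistic Boolean matrix factorization with unknown latent dimension. Manuscript.

Legramanti, S., Durante, D., and Dunson, D. B. (2020). Bayesian cumulative shrinkage for infinite factorizations. *Biometrika*, 107:745–752.

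Lin, M. and Xu, G. (2026). Characterizing identifiability in Boolean factor models. *arXiv:2610.02682*.

Marshall, A. W. and Olkin, I. (1967). A multivariate exponential distribution. *Journal of the American Statistical Association*, 62:30–44.

Matheron, G. (1975). *Random Sets and Integral Geometry*. Wiley.

Miller, J. W. and Harrison, M. T. (2014). Inconsistency of Pitman–Yor process mixtures for the number of components. *Journal of Machine Learning Research*, 15:3333–3370.

Rukat, T., Holmes, C. C., Titsias, M. K., and Yau, C. (2017). Bayesian Boolean matrix factorisation. In *ICML*.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 41:463–501.

Wang, C. and Yang, Y. (2024). Estimating the number of components in finite mixture models via variational approximation. *arXiv:2404.16746*.

Zhang, Y. and Yang, Y. (2024). Bayesian model selection via mean-field variational approximation. *Journal of the Royal Statistical Society Series B*, 86:742–770.

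## Supplementary Material

We first solve a noiseless problem over families of attribute sets (S.2). We then reduce every loading matrix to such a family (S.3). The three theorems follow in S.4–S.6.

### S.1 Preliminaries

**Standard facts.** Besides Hoeffding's lemma and inequality, we use the following.

- *König's theorem.* Let $\nu(\mathbf Q)$ be the largest number of ones of $\mathbf Q$ in distinct rows and columns. Then all ones can be covered by $\nu(\mathbf Q)$ rows and columns in total.
- *Harris's inequality* (Harris, 1960). Decreasing events are positively correlated under a product measure.
- *Chernoff's bound.* A sum of independent Bernoulli variables with mean at most $r/6$ is at least $r$ with probability at most $2^{-r}$.
- *Gibbs's inequality.* For a law $V$ on a finite set, $\mathbb E_VG+\mathrm{Ent}(V)\le\log\sum_x2^{G(x)}$.

The affinity $\mathrm{Aff}(p,p')=\sum_y\sqrt{p(y)p'(y)}$ of two measures is subadditive in $p$ and multiplicative over products. It does not decrease under marginalization. Two Bernoulli laws whose means differ by $x$ have affinity at most $e^{-x^2/2}$.

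Assumption 3 implies, for every $\theta\in\Theta$, that $s_j+g_j<1$ and
$$\tfrac12(s_j+1-g_j)\ge s_j^*+\epsilon,\qquad1-g_j\ge s_j^*+\epsilon,\qquad1-s_j\ge g_j^*+\epsilon.\tag{2}$$
A *cylinder* of order $t$ is an event that prescribes whether each of $t$ attributes belongs to $B$. By Assumption 1, its probability is at least $\eta^t$.

**The CSP satisfies Assumption 4.** Take $\bar\Pi=(1-\delta)^{PL}$. Let the variational law of $v$ be its prior. Set $z_l=n+1$ for $l\le n$ and $z_l=1$ for $l>n$. The entries of $\mathbf Q$ contribute $nP-(L-n)P\log(1-\delta)$ to $R$. The labels contribute $O_\kappa(n^2+L)=O_\kappa(nP)$.

**Constants.** Put $\Lambda=1+\lambda$. Constants are chosen in the following order.

1. The integer $\Delta\ge2$ comes from Lemma 2 and depends only on $(\eta,\lambda)$.
2. The integer $\nu_0=C_0K$ satisfies $\nu_0\ge\Delta K$ and $\epsilon^2\eta^d\nu_0/2\ge\Lambda K+3$.
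3. Set $t_0=(d+1)\Delta$, $\ c_0=(\epsilon2^{-d\Delta})^2/2$ and $\sigma=\min(c_0\eta^{t_0}/2,\ \beta/4)$. Fix $0<\zeta\le\sigma/1000$.
4. Set $H=C_1K$ with $C_1$ sufficiently large. Finally, take $C$ sufficiently large and $c\le\zeta$ sufficiently small.

Since $P\ge mK$, condition (1) implies $N\ge CK^4$.

### S.2 The Noiseless Problem

A *family* $F$ is a finite multiset of nonempty subsets of $[K]$. Select each member by an independent fair coin, and let $\pi_F$ be the law of the union $U$ of the selected members. Let $F_0$ consist of the $K$ singletons. Define
$$\ell(x)=2\log(\sqrt x+2^{-H}),$$
$$\Psi(F)=\mathbb E\,\ell(\pi_F(B))-\lambda|F|,\qquad\Phi(F)=\mathbb E\log\pi_F(B)-\lambda|F|.$$
Let $\Psi^*=\sup_F\Psi(F)$. Then $\Psi\ge\Phi$ and $\Psi^*\ge\Phi(F_0)=-\Lambda K$.

On $[0,1]$, the function $\ell$ is increasing and at most 2, with $\ell(0)=-2H$ and $\ell(x/2)\ge\ell(x)-1$. Also,
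$$\log x\le\ell(x)\le2+\max(\log x,-2H).\tag{3}$$

**Lemma 1** (Adding a set). *If $F$ contains all singletons and $S\ne\emptyset$, then*
$$\Phi(F+S)-\Phi(F)\le\mu(S)\log(1+2^{|S|})-\Lambda,$$
*with equality when $F=F_0$.*

*Proof.* For a fixed set $B$, we have $\pi_{F+S}(B)=\frac12\pi_F(B)+\frac12\mathbb P(U\cup S=B)$. The last event requires $S\subseteq B$. It does not depend on the coins of one chosen copy of each $\{k\}$, $k\in S$. If it occurs and those copies are all selected, then $U=B$. Hence
$$\pi_{F+S}(B)\le\tfrac12\pi_F(B)\big(1+2^{|S|}1\{S\subseteq B\}\big).$$
For $F_0$ the set $U$ is uniform and equality holds. Take logarithms and expectations. ∎

**Lemma 2** (Near-optimal families). *There is $\Delta=\Delta(\eta,\lambda)$ such that every $F$ with $\Psi(F)\ge\Psi^*-1/4$ has these properties:*

*(i) each attribute belongs to at most $\Delta$ members;*

*(ii) all singletons are members;*

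*(iii) each member has at most $\Delta$ elements.*

*Moreover, for every $B$,*
$$\pi_F(B)\ge2^{-\Delta K},\qquad\ell(\pi_F(B))\le\log\pi_F(B)+\zeta.\tag{4}$$

*Proof.* (i) Suppose $k$ belongs to $t\ge3$ members. Put
$$u=\pi_F(B\setminus\{k\}),\qquad v=\pi_F(B\cup\{k\}),\qquad x=\mathbb E[\ell(u+v)-\ell(u)]\ge0.$$
Conditioning on $B\setminus\{k\}$ and using Assumption 1 gives
$$\mathbb E\,\ell(\pi_F(B))\le\mathbb E\,\ell(u+v)-\eta x.$$

Form $F'$ by erasing $k$ from every member, discarding empty sets, and appending $\{k\}$. Then $\pi_{F'}(B)=(u+v)/2$ and $|F'|\le|F|+1$. Thus $\Psi(F')\ge\Psi(F)+\eta x-\Lambda$, which forces $x\le2\Lambda/\eta$. It follows that
$$\mathbb E\,\ell(u)\ge\mathbb E\,\ell(\pi_F(B))-x\ge-\Lambda K-\tfrac14-2\Lambda/\eta>2-H.$$
By (3), the event $u\ge2^{-2H}$ must have probability greater than $1/2$.

Next form $F''$ by deleting the $t$ members that contain $k$ and appending $\{k\}$. Then $\pi_{F''}(B)=2^{t-1}u$ and $|F''|\le|F|$. When $u\ge2^{-2H}$, (3) gives $\ell(2^{t-1}u)\ge\ell(u)+t-3$. Therefore
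$$\Psi(F'')\ge\Psi(F)-x+(t-3)/2,$$
and so $t\le\Delta_1:=4+4\Lambda/\eta$.

(ii) Suppose $\{k\}\notin F$. From each member containing $k$, choose another element. With probability at least $\eta^{\Delta_1+1}$, the set $B$ contains $k$ and none of the chosen elements. In that case $\pi_F(B)=0$. Hence $\Psi(F)\le2-2H\eta^{\Delta_1+1}<-\Lambda K-1/4$, a contradiction.

By (i) and (ii), $\pi_F(B)\ge2^{-|F|}\ge2^{-\Delta_1K}$. This gives (4) when $C_1$ is large.

(iii) Let $S\in F$ with $|S|\ge2$. By (4), $\Phi(F-S)\le\Psi^*\le\Phi(F)+1/2$. Lemma 1 then gives $(|S|+1)(1-\eta)^{|S|}\ge1/2$, which bounds $|S|$ in terms of $\eta$. ∎

Only finitely many families satisfy (i), so a maximizer $F^*$ of $\Psi$ exists.

**Lemma 3** (Small families). *If $|F|\le K$, then $\Psi(F)\le-\Lambda K+\zeta$.*

*Proof.* This holds for $F_0$ because $\pi_{F_0}\equiv2^{-K}$. Otherwise, the set $\mathcal M=\{k:\{k\}\notin F\}$ is nonempty, and at most $|\mathcal M|$ members have size two or more. Since $t(1-\eta)^{t-1}\le1/\eta$ for all $t$, averaging over $\mathcal M$ gives a $k\in\mathcal M$ with
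$$\sum_{S\in F:\,k\in S}(1-\eta)^{|S|-1}\le1/\eta.$$

Given $k\in B$, reveal the other attributes one at a time. By Assumption 1, they can be coupled to lie inside a set that contains each of them independently with probability $1-\eta$. Harris's inequality and the bound $1-x\ge e^{-x/\eta}$ for $0\le x\le1-\eta$ give
$$\mathbb P(k\in B,\text{ and no member containing }k\text{ lies in }B)\ge\eta e^{-1/\eta^2}.$$
On this event $\pi_F(B)=0$. Thus $\Psi(F)\le2-2H\eta e^{-1/\eta^2}\le-\Lambda K$. ∎

### S.3 Reduction of Loading Matrices to Families

Define the scores
$$W(\mathbf Q,\theta)=\frac1N\sum_i\log\frac{p_{\mathbf Q,\theta}(Y_i)}{f_{B_i}(Y_i)}-\lambda n(\mathbf Q),\qquad\overline W(\mathbf Q)=\sup_{\theta\in\Theta}W(\mathbf Q,\theta).$$
By König's theorem and $L\le P$, at most $(2P2^P)^\nu\le4^{P\nu}$ matrices have $\nu(\mathbf Q)=\nu$. Call $\mathbf Q$ *thin* if $\nu(\mathbf Q)\le\nu_0$. By (1), there are at most $2^{\zeta N-1}$ thin matrices.

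For each thin matrix, fix a cover by at most $\nu_0$ rows and columns, and let $J$ be its set of rows. Let $I_k$ be the set of pure items of attribute $k$ outside $J$, so that $|I_k|\ge3m/4$. Put
$$r=\lfloor m/(4\nu_0)\rfloor,\qquad S_l=\{k:|D_l\cap I_k|\ge r\}.$$
The *skeleton* $F(\mathbf Q)$ is the family of nonempty sets $S_l$. It has at most $\min(n(\mathbf Q),\nu_0)$ members. By (1), $r$ exceeds any required constant multiple of $K+\log P$.

Let $\mathcal G$ be the set of thin matrices that satisfy three conditions:

- $\Psi(F(\mathbf Q))\ge\Psi^*-\beta/4$;
- $D_l\subseteq D^*(S_l)$ for all $l$;
- if the rates are known or $F(\mathbf Q)=F_0$, then $D_l=D^*(S_l)$ for all $l$.

In particular, $n(\mathbf Q)=|F(\mathbf Q)|$ on $\mathcal G$.

**Proposition 1.** *With probability at least $1-2^{-cN/K^2}$:*

*(a) $\sum_{\mathbf Q\text{ not thin}}2^{N\overline W(\mathbf Q)}\le2^{-N(\Lambda K+1)}$;*

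*(b) every thin $\mathbf Q$ has $\overline W(\mathbf Q)\le\Psi(F(\mathbf Q))+4\zeta$;*

*(c) every thin $\mathbf Q\notin\mathcal G$ has $\overline W(\mathbf Q)\le\Psi^*-\sigma+4\zeta$.*

*Proof.* **Step 0: concentration.** With unknown rates, $\log f_\theta(y\mid Z)$ is $O(P/\epsilon)$-Lipschitz in $\theta$ for the maximum norm. A grid $\Theta_0$ of size at most $(C'P)^{2P}\le2^{\zeta N/4}$ therefore approximates every $W(\mathbf Q,\theta)$ within $\zeta$. With known rates, take $\Theta_0=\Theta$.

We use the square-root likelihood ratio argument familiar from Barron and Cover (1991). Given the $B_i$, the square root of $\prod_ip_{\mathbf Q,\theta}(Y_i)/f_{B_i}(Y_i)$ has mean $\prod_i\mathrm{Aff}(p_{\mathbf Q,\theta},f_{B_i})$. By Markov's inequality,
$$W(\mathbf Q,\theta)\le\frac2N\sum_i\log\mathrm{Aff}(p_{\mathbf Q,\theta},f_{B_i})-\lambda n(\mathbf Q)+\zeta\Big(1+\frac{\nu(\mathbf Q)}{\nu_0}\Big)\tag{5}$$
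for all $\mathbf Q$ and all $\theta\in\Theta_0$, except with probability at most
$$|\Theta_0|\sum_{\nu\ge0}4^{P\nu}2^{-\zeta N(1+\nu/\nu_0)/2}\le2^{1-\zeta N/4}.$$

We also require two events that concern the $B_i$ alone.

- (E1) Every cylinder of order $t\le t_0$ has empirical frequency at least $\eta^t/2$.
- (E2) For every $F$ with $|F|\le\nu_0$, the empirical mean of $\ell(\pi_F(B_i))$ is within $\zeta$ of its expectation.

There are at most $(2K+1)^{t_0}$ such cylinders and $2^{K\nu_0}$ such families. The range of $\ell$ has length $O(K)$. Since $N\ge CK^4$, Hoeffding's inequality gives the stated probability.

**Step 1: matrices that are not thin.** Choose $\nu=\nu(\mathbf Q)$ ones in distinct rows and columns. For a fixed $B$, suppose $X(B)$ of the chosen items lie outside $D^*(B)$, and let $T$ count the wrong answers on these items.

Under $f_B$, these answers are wrong independently with probabilities $s_j^*$. Under the fitted law, the matched columns are switched on by independent fair coins. By (2), $T$ then stochastically dominates a sum of independent Bernoulli$(s_j^*+\epsilon)$ variables. The Cauchy–Schwarz inequality and Hoeffding's lemma give
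$$\mathrm{Aff}(p_{\mathbf Q,\theta},f_B)^2\le\mathbb E_{p_{\mathbf Q,\theta}}e^{-2\epsilon T}\ \mathbb E_{f_B}e^{2\epsilon T}\le e^{-\epsilon^2X(B)}.$$

By (E1), the average of $X(B_i)$ is at least $\nu\eta^d/2$. For $\nu>\nu_0$, (5) and the choice of $\nu_0$ yield $\overline W(\mathbf Q)\le-(\nu/\nu_0)(\Lambda K+2)$. Summing over the at most $4^{P\nu}$ matrices for each $\nu$ proves (a), since $N/\nu_0\ge2P+1$.

**Step 2: the skeleton bound.** Let $\mathbf Q$ be thin, and write $F=F(\mathbf Q)$ and $U(b)=\bigcup_{l\in b}S_l$. We claim that if $U(b)\ne B$, then $D(b)$ and $D^*(B)$ differ on at least $r$ items outside $J$.

If some $k$ lies in $U(b)\setminus B$, then $D(b)$ contains $r$ items of $I_k$ and $D^*(B)$ contains none. If some $k$ lies in $B\setminus U(b)$, then $D^*(B)$ contains $I_k$, while $D(b)$ contains at most $\nu_0r\le m/4$ of its items. This proves the claim.

Outside $J$, the set $D(b)$ takes at most $2^{\nu_0}$ values. Marginalize to those items and use (2). The part of the mixture $p_{\mathbf Q,\theta}$ with $U(b)\ne B$ then has affinity at most $2^{\nu_0}e^{-r\epsilon^2/2}\le2^{-H}$ with $f_B$.

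Let $p^B$ be the fitted law conditional on $U(b)=B$, defined arbitrarily if $\pi_F(B)=0$. We obtain
$$\mathrm{Aff}(p_{\mathbf Q,\theta},f_B)\le\sqrt{\pi_F(B)}\,\mathrm{Aff}(p^B,f_B)+2^{-H}.\tag{6}$$
Twice the logarithm of the right side is at most $\ell(\pi_F(B))$. Combining this with (5), (E2) and the grid error proves (b).

**Step 3: individual entries.** Let $\mathbf Q\notin\mathcal G$ be thin. If $\Psi(F)<\Psi^*-\beta/4$, then (b) gives (c). Otherwise Lemma 2 applies. We will find a cylinder of order at most $t_0$ on which $\mathrm{Aff}(p^B,f_B)\le2^{-c_0}$.

*An extra entry.* Suppose $j\in D_l\setminus D^*(S_l)$, where $S_l$ may be empty. Take the cylinder on which $B$ contains $S_l$ and none of the attributes required by $j$. Adding $l$ to $b$ preserves the event $U(b)=B$, so $l\in b$ has conditional probability at least $1/2$. By (2), the means of item $j$ under $p^B$ and $f_B$ differ by at least $\epsilon$.

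*A missing entry.* Suppose there is no extra entry. Then some $j$ lies in $D^*(S_l)\setminus D_l$, and either the rates are known or $F=F_0$. If a column $l'$ contains $j$, then $S_{l'}$ contains an attribute required by $j$. There are thus at most $d\Delta$ such columns.

For each of them with $S_{l'}\not\subseteq S_l$, choose an element of $S_{l'}\setminus S_l$. Take the cylinder on which $B$ contains $S_l$ and omits the chosen elements. On it $j\in D^*(B)$, and these columns are off whenever $U(b)=B$.

If $F=F_0$, no further column contains $j$. Then $j\notin D(b)$, and the two means of item $j$ differ by at least $\epsilon$.

If the rates are known, condition also on $l\in b$, which again has probability at least $1/2$. The remaining columns that contain $j$ have $S_{l'}\subseteq S_l$, so their coins stay independent and fair. Hence $j\notin D(b)$ with probability at least $2^{-d\Delta-1}$ given $U(b)=B$. The two means differ by at least $\epsilon2^{-d\Delta}$.

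In every case, marginalizing to item $j$ gives $\mathrm{Aff}(p^B,f_B)\le2^{-c_0}$ on the cylinder. By (4) and the choice of $H$, the right side of (6) is then at most $2^{-c_0/2}\sqrt{\pi_F(B)}$. By (E1), the bound in (b) improves by $c_0\eta^{t_0}/2\ge\sigma$. This proves (c). ∎

### S.4 Proof of Theorem 1

Work on the event of Proposition 1. Let $\mathbf Q^\circ$ have the columns $D^*(S)$, $S\in F^*$, followed by zero columns. This is possible because $|F^*|\le\Delta K<L$. Since $p_{\mathbf Q^\circ,\theta^*}\ge\pi_{F^*}(B)f_B$ for every $B$, (4) and (E2) give
$$W(\mathbf Q^\circ,\theta^*)\ge\Psi^*-2\zeta.$$
By the Lipschitz bound in Step 0, the score is at least $\Psi^*-3\zeta$ on a subset of $\Theta$ of measure at least $2^{-\zeta N}$. Assumption 4 and (1) give $\Pi(\mathbf Q^\circ)\ge\bar\Pi2^{-\zeta N}$. Proposition 1(a,c) and the count of thin matrices now yield
$$\Pi_\lambda(\mathcal G^c\mid\mathbf Y)\le\frac{\bar\Pi\,2^{N(\Psi^*-\sigma+5\zeta)}}{\bar\Pi\,2^{N(\Psi^*-5\zeta)}}\le2^{-\sigma N/2}.$$

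It remains to describe $\mathcal G$. Let $F$ satisfy $\Psi(F)\ge\Psi^*-\beta/4$. By Lemma 2, it contains $F_0$ and has at most $\Delta K$ members.

(A) By Lemma 1, each member beyond $F_0$ lowers $\Phi$ by at least $\beta$. If $F\ne F_0$, then (4) gives $\Psi(F)\le-\Lambda K-\beta+\zeta<\Psi^*-\beta/4$, a contradiction. Therefore
$$F=F_0,\qquad\mathcal G\subseteq\mathcal T,\qquad\Psi^*\le-\Lambda K+\zeta.\tag{7}$$

(B) The equality case of Lemma 1 gives $\Psi^*\ge-\Lambda K+\beta$. By Lemma 3, $|F|>K$.

(C) On $\mathcal G$, the nonzero columns are the sets $D^*(S)$, $S\in F(\mathbf Q)$. Because of the pure items, $D^*(S)\subseteq D^*(S')$ holds exactly when $S\subseteq S'$. The minimal nonzero columns are therefore $D_1^*,\dots,D_K^*$. ∎

### S.5 Proof of Theorem 2

Normalize the objective as
$$\mathcal E=\frac1N\Big\{\mathrm{ELBO}_\lambda-\sum_i\log f_{B_i}(Y_i)-\log\bar\Pi\Big\}.$$
Put point masses on the true factors, and leave the coins of the zero columns fair. By Assumption 4, this gives $\mathcal E\ge-\Lambda K-\zeta$. Every near-maximizer thus has $\mathcal E\ge-\Lambda K-2\zeta$.

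For fixed $\mathbf Q$, the contribution of subject $i$ to the ELBO is at most $\log p_{\mathbf Q,\theta}(Y_i)$. Also $R(V_{\mathbf Q})\ge-\mathrm{Ent}(V_{\mathbf Q})-\log\bar\Pi$. Hence $N\mathcal E\le N\mathbb E_V\overline W+\mathrm{Ent}(V_{\mathbf Q})$.

Call a function $\varphi(\mathbf Q)$ *admissible* if $\varphi\ge-\Lambda K-1$ everywhere and $\overline W\le\varphi+4\zeta$ on thin matrices. For such a function, Gibbs's inequality and Proposition 1(a) give
$$\mathcal E\le\mathbb E_V\varphi+\frac1N\log\sum_{\mathbf Q}2^{N(\overline W-\varphi)}\le\mathbb E_V\varphi+5\zeta.\tag{8}$$

**Part (A).** By (7) and Proposition 1, the function $\varphi=-\Lambda K+\zeta-\sigma1\{\mathbf Q\notin\mathcal T\}$ is admissible. Thus $V(\mathbf Q\notin\mathcal T)\le8\zeta/\sigma<0.01$.

Let $\mathbf Q_0$ be a mode of the product law $V_{\mathbf Q}$. In each $\mathbf Q\in\mathcal T\setminus\{\mathbf Q_0\}$, change the first entry that differs from $\mathbf Q_0$. This does not decrease its probability. Distinct members of $\mathcal T$ differ in at least $m\ge3$ entries, so the resulting matrices are distinct and lie outside $\mathcal T$. Hence $V(\mathcal T\setminus\{\mathbf Q_0\})<0.01$. It follows that $\mathbf Q_0\in\mathcal T$ and $V(\mathbf Q_0)>0.98$, so
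$$\sum_{j,l}|\gamma_{jl}-(\mathbf Q_0)_{jl}|\le-\ln V(\mathbf Q_0)<0.03.$$

**Part (B).** Let $S$ attain $\Gamma_{\rm MF}$. By Hoeffding's inequality, we may assume that the empirical frequency of $S\subseteq B_i$ is within $\zeta/K$ of $\mu(S)$.

Put a point mass on $\mathbf Q^*$ with the added column $D^*(S)$. If $S\subseteq B_i$, switch the new column on and leave the coins of the attributes in $S$ fair. Otherwise switch it off. Give all other true attributes their true values. Then $D(b_i)=D^*(B_i)$ almost surely, and the KL cost of subject $i$ is $K+1-|S|1\{S\subseteq B_i\}$. Hence
$$\sup\mathcal E\ge-\Lambda K+\beta-2\zeta.\tag{9}$$

Let $\varphi=2$ on thin matrices with $|F(\mathbf Q)|>K$, and $\varphi=-\Lambda K+\zeta$ elsewhere. This is admissible by Proposition 1(b) and Lemma 3.

Suppose $\widehat K_\tau\le K$ for some $\tau\le r/6$. By Chernoff's bound, with $V$-probability at least $1-L2^{-r}$, at most $K$ columns have $r$ or more ones. Only such columns can enter the skeleton. Thus (8) gives
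$$\mathcal E\le-\Lambda K+6\zeta+(\Lambda K+2)L2^{-r}\le-\Lambda K+7\zeta.$$
By (9), this is impossible for a near-maximizer. Finally, $r/6\ge cm/K$.

**Part (C).** Constants may now depend on $K$. Take $\epsilon=1/4$ and put
$$\sigma'=\min(\beta,\eta^K),\qquad M=(\Lambda K+1)/\eta^K.$$
Decrease $\zeta$ so that $\zeta\le\sigma'/1000$. Define
$$\log w_{\mathbf Q}(y)=\max_\alpha\big\{\mathbb E_\alpha\log f_{\theta^*}(y\mid D(b))-\mathrm{KL}(\alpha\|\mathrm{Unif})\big\},$$
where $\alpha$ ranges over product laws for $b$. Let $W_{\rm MF}$ be the score with $w_{\mathbf Q}$ in place of $p_{\mathbf Q,\theta}$. Then $W_{\rm MF}\le\overline W$, and the derivation of (8) remains valid with $W_{\rm MF}$ in place of $\overline W$.

Fix a thin $\mathbf Q$ and items $j_k\in I_k$. Put $\chi(B)=\infty$ if no $b$ has $D(b)=D^*(B)$. Otherwise, let $\chi(B)$ be the sum of two counts:

- the number of columns not contained in $D^*(B)$;
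- the least number of columns contained in $D^*(B)$ that cover $\{j_k:k\in B\}$.

This is a variant of certificate size for Boolean functions (see Buhrman and de Wolf, 2002).

*Reduction to certificates.* We claim that, for sufficiently small $s_0$,
$$2\log\mathbb E_{f_B}\sqrt{w_{\mathbf Q}(Y)/f_B(Y)}\le-\min(\chi(B),M)+\zeta.\tag{10}$$

Let $X$ be the largest ratio $f_{\theta^*}(Y\mid D(b))/f_B(Y)$ over $b$ with $D(b)\ne D^*(B)$, or zero if there is no such $b$. The set $D(b)$ is determined by its intersection with $J$ and by the coins of the covering columns. It therefore takes at most $2^{\nu_0}$ values. One differing item has affinity at most $2\sqrt{s_0}$, so $\mathbb E\sqrt X\le2^{\nu_0+1}\sqrt{s_0}$.

Let $h$ be the binary entropy. Choose $\xi\in(0,1/2)$ with $Mh(\xi)\le\zeta/2$, and put $x_0=2^{-M/\xi^{\nu_0}}$. Suppose $X\le x_0$, and let $\alpha$ attain the maximum that defines $w_{\mathbf Q}$.

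If $\alpha(D(b)\ne D^*(B))\ge\xi^{\nu_0}$, then $\log(w_{\mathbf Q}/f_B)\le-M$. Otherwise $\chi(B)<\infty$, and each column not contained in $D^*(B)$ is on with probability less than $\xi$. For $k\in B$, at most $\nu_0$ columns contain $j_k$, so one of them is on with probability greater than $1-\xi$. That column must lie in $D^*(B)$. Hence $\mathrm{KL}(\alpha\|\mathrm{Unif})\ge(1-h(\xi))\chi(B)$. In both cases,
$$\log(w_{\mathbf Q}/f_B)\le-\min(\chi(B),M)+\zeta/2.$$

If instead $X>x_0$, then $w_{\mathbf Q}/f_B\le\max(1,X)\le X/x_0$. This case contributes at most $2^{\nu_0+1}\sqrt{s_0/x_0}$ to the expectation in (10). Taking $s_0$ small proves the claim.

Now apply Markov's inequality and a union bound over thin matrices, as in Step 0. With probability at least $1-2^{-cN}$, the empirical law of the $B_i$ is also within $\zeta/M$ of the true law in total variation. We obtain
$$W_{\rm MF}(\mathbf Q)\le-\mathbb E\min(\chi(B),M)-\lambda n(\mathbf Q)+3\zeta.$$

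*The certificate bound.* It remains to show that
$$\mathbb E\min(\chi(B),M)+\lambda n(\mathbf Q)\ge\Lambda K+\sigma'1\{\mathbf Q\notin\mathcal T\}.\tag{11}$$
This is immediate if $\chi(B)\ge M$ for some $B$, since each pattern has probability at least $\eta^K$. Otherwise every $D_k^*$ is a union of fitted columns. Choose distinct columns $l_1,\dots,l_K$ with $j_k\in D_{l_k}\subseteq D_k^*$. If these are the only nonzero columns, then $\mathbf Q\in\mathcal T$ and $\chi\equiv K$, so (11) holds.

For each further nonzero column $l$, put $T_l=\{k:j_k\in D_l\}$ and $e_l=1\{D_l\subseteq D^*(B)\}$. The first count in $\chi(B)$ is $K-|B|+\sum_l(1-e_l)$, with the sum over these further columns. The second count is at least $|B|-\sum_le_l(|T_l|-1)_+$. Therefore
$$\chi(B)+\lambda n(\mathbf Q)\ge\Lambda K+\sum_l\big\{\Lambda-e_l\max(|T_l|,1)\big\}.$$
If $T_l\ne\emptyset$, then $\mathbb Ee_l\le\mu(T_l)$, and the summand has mean at least $\beta$. If $T_l=\emptyset$, then $e_l=0$ on the event $B=\emptyset$, and the summand has mean at least $\eta^K$. This proves (11).

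Thus $\varphi=-\Lambda K-\sigma'1\{\mathbf Q\notin\mathcal T\}$ is admissible for $W_{\rm MF}$. The argument of Part (A) completes the proof. ∎

### S.6 Proof of Theorem 3

Let $p_{\mathbf Q,q}$ be the law of a row with frequencies $q$. Define
$$\mathcal L_n=\max_{\mathbf Q\in\{0,1\}^{P\times n},\ q\in[0,1]^n}\mathbb E\log p_{\mathbf Q,q}(Y).$$
The sample space is finite, and all these laws are bounded away from zero. The average log-likelihood therefore converges uniformly, almost surely. By continuity and full prior support, the beta-Bernoulli marginal likelihood restricted to $\{n(\mathbf Q)\le n\}$ is $2^{N\mathcal L_n+o(N)}$ for each $n\le L$.

The same formula holds for the Indian buffet model with mass $\alpha$. There, a randomly ordered feature matrix with $t$ columns and column sums $m_l\ge1$ has probability
$$\frac{\alpha^t}{t!}\exp\Big(-\alpha\sum_{i=1}^N\frac1i\Big)\prod_{l=1}^t\frac{(m_l-1)!\,(N-m_l)!}{N!}$$
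(Griffiths and Ghahramani, 2011). Under a uniform frequency, a column has probability $m_l!(N-m_l)!/(N+1)!$, which equals $1/(N+1)$ for an empty column. For $t\le n$, the restricted marginal likelihoods of the two models thus differ by factors polynomial in $N$.

In both models, it follows that $\mathcal L_n<\mathcal L_{n+1}$ makes the posterior probability of $\{n(\mathbf Q)\le n\}$ exponentially small.

**Part (A).** Put $E_0=\mathbb E\log f_B(Y)$ and $\mu_k=\mu(\{k\})$. For a matrix with $K$ columns, Step 2 of S.3 applies with $J=\emptyset$ and $\nu_0=K$. That step does not use the fairness of the coins. Let $\pi_{F,q}$ be the law of the union under frequencies $q$. Jensen's inequality and (6) give
$$\mathcal L_K-E_0\le\max_{|F|\le K,\ q}\mathbb E\,\ell(\pi_{F,q}(B)),$$
where $H$ can be taken to infinity with $m$.

The functions being maximized are continuous on a compact set and decrease in $H$. Their maxima therefore decrease to $\max_{F,q}\mathbb E\log\pi_{F,q}(B)$. Since $B$ has full support, only $F_0$ gives a finite value. The limit is thus $-\sum_kh(\mu_k)$.

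For a lower bound on $\mathcal L_{K+1}$, give the true columns the frequencies $\mu_k$, and add $D^*(S)$ with frequency $t$. The union has law
$$\pi_t(B)=\pi_0(B)\Big\{1-t+t\,\frac{1\{S\subseteq B\}}{\prod_{k\in S}\mu_k}\Big\},$$
and $\mathcal L_{K+1}-E_0\ge\mathbb E\log\pi_t(B)$. At $t=0$, the right side equals $-\sum_kh(\mu_k)$ and has derivative $\mu(S)/\prod_{k\in S}\mu_k-1>0$. Hence $\mathcal L_K<\mathcal L_{K+1}$ for $m\ge m_0$.

**Part (B).** Select each nonempty $S\subseteq[K]$ independently with probability $q_S\in(0,1)$, and let $B$ be the union of the selected sets. These are the common-shock laws of Marshall and Olkin (1967), and they are infinitely divisible random sets in the sense of Matheron (1975). With $x_S=-\ln(1-q_S)$, independence gives the classical identity
$$\ln\frac{\mathbb P(B\subseteq T)}{\mathbb P(B=\emptyset)}=\sum_{\emptyset\ne S\subseteq T}x_S,\qquad T\subseteq[K].\tag{12}$$
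For any law with full support, Möbius inversion of (12) defines numbers $x_S$. They depend continuously on the law and determine it. The common-shock laws are exactly those with all $x_S>0$, so they form an open set. Letting $q_S\to0$ for $|S|\ge2$ shows that its closure contains every product law.

For such a law, the $2^K-1$ distinct columns $D^*(S)$ with frequencies $q_S$ reproduce the law of $Y$ exactly. Suppose $\mathcal L_{2^K-2}=\mathcal L_{2^K-1}$. Then some model with at most $2^K-2$ columns has zero KL divergence from the truth.

The noise channel is a tensor product of invertible $2\times2$ matrices. Hence $D(b)$ in this smaller model has the same law as $D^*(B)$. In particular, $D(b)$ is empty with positive probability, so $q_l<1$ for every nonzero column. Apply (12) on the ground set $[P]$. It determines
$$\sum_{l:\,D_l=D}-\ln(1-q_l)$$
for every nonempty $D$, and this quantity is positive for all $2^K-1$ sets $D=D^*(S)$. The model must therefore contain all these columns, a contradiction. Thus $\mathcal L_{2^K-2}<\mathcal L_{2^K-1}$. ∎
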